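# An Upper Bound Theorem for Simultaneous Feature and Sample Reduction in Sparse Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse support vector machine (SVM) selects features and samples at once, and safe screening exploits this by deleting both kinds of inactive variables before training. How much of the data can remain active? For $n$ samples and $p$ features, the general bound on the side $k$ of the active block has been $k\le\min\{n,p\}$, which promises no reduction when $n\approx p$. We determine the exact worst case when samples and features are drawn independently from arbitrary populations. For the maximum $\ell_1$-margin classifier, $k$ is stochastically largest when the data are pure Cauchy noise. Up to lower-order terms, this gives $k/n+k/(2p)\le1$. For nonnegative weights, and hence for every zero-sum game, $k$ is dominated by a hypergeometric variable of mean $np/(n+p-1)$. We also prove the corresponding asymptotic bound for linear programs, and a bound for soft-margin SVMs that is sharp up to a constant. Finally, we give exact versions for fixed matrices. The results contain the Wagner–Welzl inequality and, in one parity, the facet bound of McMullen's upper bound theorem.

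## 1. Introduction

The sparse SVM (Bi et al., 2003) combines the hinge loss with an $\ell_1$ penalty. The penalty sets the weights of many features to zero, and the loss fixes the dual variables of many samples at their bounds. The remaining features and samples are called *active*. They form a block of the data matrix, and once the others are identified, training reduces to a problem on this block.

Safe screening (El Ghaoui et al., 2012) certifies that a variable is inactive without first solving the problem. Shibagaki et al. (2016) screen features and samples together during training. The method SIFS of Hong et al. (2019) does so before training, and is aimed at data sets in which $n$ and $p$ are both large. Later work analyzes how soon a rule finds the active block (Ndiaye et al., 2020). No safe rule can remove any part of that block, so its size limits the whole approach.

The size of the block is least understood in the regime for which simultaneous screening was designed. For data in general position the block is square, and its side $k$ is at most $\min\{n,p\}$. When $n=p$, this allows everything to be active, as indeed happens near the identity matrix. Better bounds are known for special ensembles, such as matrices with independent entries. They do not apply to data with dependent features or informative labels.

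In this paper we assume only that the samples are drawn independently from some population, and that the features are too. Each entry may be an arbitrary function of its sample, its feature and private noise. We prove that this forces a trade-off between the two active fractions. For the maximum-margin classifier with nonnegative weights it reads, up to lower-order terms,
$$
\frac kn+\frac kp\le1,\qquad\text{equivalently}\qquad k^2\le(n-k)(p-k).
$$
Thus the block that both kinds of screening must keep is no larger than the block that both may discard. With signed weights, $p$ is replaced by $2p$. The underlying results are exact: for every $n$ and $p$, *every tail probability of $k$ is maximized by independent Cauchy entries* (Section 4). The proof counts the solutions of all subproblems at once. Because active blocks are square, this count involves only powers of the wave operator $\partial_a\partial_b$, and the bound follows from the positivity of its fundamental solution (Section 3).

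The argument also works without randomness (Section 5). For a fixed square matrix, it gives the exact maximum number of submatrices with a large active block. For skew-symmetric matrices, it gives a common generalization of a case of the upper bound theorem for polytopes (McMullen, 1970) and of the bound on cyclic triples in a tournament (Kendall and Babington Smith, 1940).

These results describe what perfect screening achieves. They do not give a new screening rule, and in the soft-margin case we do not determine the best constant. All proofs are in the appendix.

**Notations:** The matrix $\bar X\in\mathbb R^{p\times n}$ has columns $\bar x_i=y_ix_i$, one for each labeled sample, and rows $\bar x^j$, one for each feature. A vector indexed by a subset is extended by zeros. We write $[t]_+=\max\{t,0\}$, $\Sigma_p$ for the probability simplex in $\mathbb R^p$, and $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$. For a function on $[0,1]^2$, let
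$$
D\phi=\partial_a\partial_b\phi,\qquad [\phi]=\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0).
$$

## 2. Basics and Motivations

The sparse SVM is
$$
\min_{w\in\mathbb R^p}\ \frac1n\sum_{i=1}^n[1-\langle\bar x_i,w\rangle]_++\beta\|w\|_1. \tag{P}
$$
This is the model of Hong et al. (2019) with ridge parameter $\alpha=0$ and smoothing parameter $\gamma=0$. On separable data and for all small $\beta$, it has the same solutions as the hard-margin problem
$$
\min_{w\in\mathbb R^p}\ \|w\|_1\quad\text{subject to}\quad\langle\bar x_i,w\rangle\ge1\ \text{ for all }i. \tag{H}
$$
Maximizing the margin over nonnegative weights, as in boosting, gives the matrix game
$$
\max_{w\in\Sigma_p}\ \min_{\theta\in\Sigma_n}\ w^\top\bar X\theta. \tag{G}
$$

We call $\bar X$ *generic* if all square submatrices of $(\bar X,\mathbf 1)$ and $(\bar X^\top,\mathbf 1)$ are nonsingular. A *basis of size $k\ge1$* is a pair of a feature set $S$ and a sample set $T$, with $|S|=|T|=k$, for which there are strictly positive probability vectors $w$ on $S$ and $\theta$ on $T$, and a number $\rho$, such that
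$$
\langle\bar x_i,w\rangle=\rho\quad(i\in T),\qquad\langle\bar x^j,\theta\rangle=\rho\quad(j\in S).
$$
This condition involves only the block $S\times T$. For generic data, the block determines $w,\theta,\rho$. We say that

- a sample $i\notin T$ is *inactive* for the basis if $\langle\bar x_i,w\rangle>\rho$;
- a feature $j\notin S$ is *inactive* for the basis if $\langle\bar x^j,\theta\rangle<\rho$.

The following form of the KKT conditions is classical (Shapley and Snow, 1950).

**Lemma 1.** *(i) If $\bar X$ is generic, then (G) has a unique optimal pair. Its supports form the only basis for which all other samples and features are inactive.*

*(ii) Suppose that $\mathrm{diag}(\sigma)\bar X$ is generic for every sign vector $\sigma$. Consider triples $(S,T,\sigma_S)$ such that $(S,T)$ is a basis of $\mathrm{diag}(\sigma)\bar X$ with $\rho>0$, all other samples are inactive, and $|\langle\bar x^j,\theta\rangle|<\rho$ for $j\notin S$. If the data are separable, there is exactly one such triple, and $(\sigma_jw_j/\rho)_j$ is the unique solution of (H). Otherwise there is none.*

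We denote the sizes of these bases by $k_G$ and $k_H$, and set $k_H=\infty$ for data that are not separable.

**Data model.** Until Section 5, we assume that
$$
\bar X_{ji}=f(\xi_i,\omega_j,\eta_{ij}), \tag{M}
$$
where $f$ is measurable and $(\xi_i)$, $(\omega_j)$, $(\eta_{ij})$ are three independent infinite i.i.d. families. For example, $\xi_i$ may be a labeled example from any distribution, and $\omega_j$ a random stump, tree or neuron. The model also covers sampling rows and columns with replacement from any fixed matrix.

Every infinite array whose law is invariant under permutations of rows and of columns is a mixture of such models (Aldous, 1981), and our probability bounds pass to mixtures. We assume that the genericity conditions of Lemma 1 hold almost surely for all $n,p$.

**Remark 2.** Genericity only makes the active block unique. For arbitrary data, let $k$ be the least number for which some optimal primal–dual pair has both supports of size at most $k$. Adding independent Gaussian noise of size $1/t$ gives a generic model of the form (M). After normalization to unit $\ell_1$ norm, its optimal pairs have subsequences converging to optimal pairs for $\bar X$. Hence $k\le\liminf_tk_t$. By Fatou's lemma, the tail bound of Theorem 5 holds for arbitrary data, and that of Theorem 7 holds for the event that the data are separable and $k\ge K$.

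The development has two steps.

**Step 1:** Express the law of $k$, for all $n$ and $p$, through one family of measures on the unit square.

**Step 2:** Show that the law is stochastically largest when these measures lie on the line $a+b=1$.

## 3. Estimate the Distribution of the Active Block

### 3.1 A Counting Identity

Let $A_k$ be the event that the first $k$ features and samples form a basis. On $A_k$, condition on all the variables that generate this block. Let $a$ be the conditional probability that a fresh sample is inactive, and let $b$ be the same probability for a fresh feature. Define a finite measure on $[0,1]^2$ by
$$
\int g\,d\nu_k=\frac{\mathbb E[g(a,b);A_k]}{(k!)^2}.
$$
These measures do not depend on $n$ or $p$.

**Lemma 3.** *For all $n,p,k\ge1$, we have $\Pr(k_G=k)=\int D^k(a^nb^p)\,d\nu_k$. Consequently, every polynomial $\phi$ satisfies*
$$
\sum_{k\ge1}\int D^k\phi\,d\nu_k=[\phi]. \tag{1}
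$$

### 3.2 A Comparison Principle

For $j\ge1$, define
$$
(J_jH)(a,b)=\int_{1-b}^a\int_{1-s}^b\frac{\big((a-s)(b-t)\big)^{j-1}}{((j-1)!)^2}\,H(s,t)\,dt\,ds .
$$
This is the d'Alembert–Riemann solution of $D^j\psi=H$ with zero data on the line $a+b=1$. Below that line both integrals change orientation, and both factors $a-s$ and $b-t$ change sign. Therefore $H\ge0$ implies $J_jH\ge0$ on *both* sides of the line.

**Lemma 4.** *Let $(\nu_k)$ be any finite measures on $[0,1]^2$ that satisfy (1). For every smooth $F$ and every $K\ge1$,*
$$
\begin{aligned}
[F]-\sum_{k<K}\int D^kF\,d\nu_k
={}&\int_0^1\!\!\int_0^1\frac{\min\{st,(1-s)(1-t)\}^{K-1}}{((K-1)!)^2}\,D^KF(s,t)\,ds\,dt\\
&-\sum_{k<K}\int J_{K-k}D^KF\,d\nu_k .
\end{aligned}\tag{2}
$$
*The last sum is nonnegative if $D^KF\ge0$. It is zero if all $\nu_k$ are supported on the line $a+b=1$.*

For $F=a^nb^p$, the left side of (2) is $\Pr(k_G\ge K)$, while the double integral does not depend on the data.

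## 4. The Proposed Upper Bounds

We treat (G), (H) and (P) in turn. Let $U$ be the $K$-th smallest of $n$ independent uniform variables on $[0,1]$. Independently, let $V$ be the $K$-th smallest of $p$ such variables, with $V=1$ if $K=p+1$. Define
$$
\Psi_K(u,v)=\min\Big\{1,\ \frac{(1-u)(1-v)}{uv}\Big\}^{K-1}.
$$
This function equals $1$ when $u+v\le1$. Beyond that line it decays exponentially in $K$.

### 4.1 Nonnegative Weights and Matrix Games

**Theorem 5.** [Upper bound for (G)] *For every model (M) and $1\le K\le\min\{n,p\}$,*
$$
\Pr(k_G\ge K)\ \le\ \mathbb E\,\Psi_K(U,V)\ =\ \sum_{k\ge K}\frac{\binom nk\binom{p-1}{k-1}}{\binom{n+p-1}{p}} .
$$
*Equality holds for all $n,p,K$ when the entries are independent standard Cauchy variables.*

For example, an $n\times n$ problem has no inactive variable with probability at most $2/\binom{2n}{n}$, whatever the distribution.

**Corollary 6.** *For every model (M), the following hold.*

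*(i) $\mathbb Ek_G\le\frac{np}{n+p-1}$, and $\Pr\big(k_G\ge\frac{np}{n+p-1}+t\big)\le e^{-2t^2/\min\{n,p\}}$ for $t\ge0$.*

*(ii) Adding a fresh sample changes the solution of (G) with probability at most $p/(n+p)$. Adding a fresh feature changes it with probability at most $n/(n+p)$.*

In particular, the two probabilities in (ii) add up to at most one. Hong et al. (2019) measure a screening rule by its *scaling ratio*, the fraction of entries that it removes. By (i), perfect simultaneous screening for (G) has scaling ratio at least $3/4-o(1)$ as $n,p\to\infty$. The constant is attained by Cauchy data with $n=p$.

### 4.2 Hard-Margin Sparse SVMs

**Theorem 7.** [Upper bound for (H)] *For every model (M) and $1\le K\le\min\{n,p+1\}$,*
$$
\Pr(k_H\ge K)\ \le\ \mathbb E\,\Psi_K(U,V/2).
$$
*Equality holds for all $n,p,K$ when the entries are independent standard Cauchy variables.*

The event on the left includes the event that the data are not separable.

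**Corollary 8.** *For every model (M), which may vary with $n$ and $p$, the following hold.*

*(i) If $K\le\min\{n,p\}$ and $\delta=\frac K{n+1}+\frac K{2(p+1)}-1>0$, then $\Pr(k_H\ge K)\le e^{-(K-1)\delta^2}$.*

*(ii) If $n,p\to\infty$ and $n/p$ tends to a limit in $(0,2)$, then*
$$
k_H\le(1+o(1))\,\frac{2np}{n+2p}
$$
*with probability tending to one. Cauchy data attain this value.*

*(iii) If $n\to\infty$ and $p=o(n^2)$, then $\Pr(k_H=n)\to0$. For Cauchy data, $\Pr(k_H=n)\to1$ when $p/n^2\to\infty$.*

### 4.3 Linear Programs and Soft-Margin Sparse SVMs

Identity (1) requires every subproblem to have a solution with a square support. A linear program may be infeasible, and the dual support of (P) also contains the samples that violate the margin. We therefore use a second argument. In this subsection, assume that the entries have densities conditionally on $(\xi_i)$ and $(\omega_j)$.

Consider the program
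$$
\min\ c^\top w\quad\text{subject to}\quad\bar X^\top w\ge d,\quad w\ge0, \tag{LP}
$$
where $c_j=c(\omega_j)$ and $d_i=d(\xi_i)$ have arbitrary signs. A basis is now a nonsingular square block $B$, indexed by $S\times T$, with $w=B^{-\top}d_T>0$ and $\theta=B^{-1}c_S>0$. Another sample is inactive if $\langle\bar x_i,w\rangle>d_i$, and another feature is inactive if $\langle\bar x^j,\theta\rangle<c_j$. The basis is *strictly optimal* if all other samples and features are inactive. Define $A_k,a,b$ as in Section 3.1.

Negating $\bar X$, $c$ and $d$ preserves every basis and replaces $(a,b)$ by $(1-a,1-b)$. This symmetry takes the place of the comparison principle.

**Lemma 9.** *For $k\ge2$,*
$$
\mathbb E\big[((1-a)(1-b))^{1-k};A_k\big]\le k^2,\qquad\mathbb E\big[(ab)^{1-k};A_k\big]\le k^2 .
$$

**Theorem 10.** [Upper bound for (LP)] *Let $2\le k\le\min\{n,p\}$ and $\delta=\frac{k-1}{n-1}+\frac{k-1}{p-1}-1>0$. The probability that (LP) has a strictly optimal basis of size $k$ is at most $2np\,e^{-(k-1)\delta^2/2}$.*

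For (P), let $k_P$ be the number of nonzero weights. Almost surely it is also the number of samples with margin exactly one, so the problem left by perfect screening has size $k_P\times k_P$. Let $\mathcal R$ be the set of samples with margin greater than one.

**Theorem 11.** [Upper bound for (P)] *Fix $\beta>0$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*
$$
k_P^2\le20\,p\,\Big(|\mathcal R|+\big\lceil10\log(2n^2/\varepsilon)\big\rceil\Big).
$$

The constant $20$ cannot be replaced by a number below $2$. To see this, take Cauchy data, a large fixed ratio $p/n$ and a sufficiently small $\beta$, and apply Corollary 8(ii).

### 4.4 Discussion

We compare these results with two lines of earlier work: results on special ensembles, and distribution-free results in which only one side is sampled.

For Gaussian square games, Jonasson (2004) showed that the expected support size is $(1/2+o(1))n$. Roberts (2006) found the exact law for Cauchy games. The equality case of Theorem 5, and the use of Cauchy stability in it, are due to him. Cosson and Massoulié (2026) and Zhou (2026) continue the study of random games, and Zhou also compares the counting formula of Lemma 3 across different sizes. To our knowledge, it was not known that the Cauchy law is extremal, or that its asymptotic active fraction bounds that of arbitrary dependent data.

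For the $\ell_2$ SVM on isotropic Gaussian data, all samples become support vectors once $p$ exceeds a constant times $n\log n$. Ardeshir et al. (2021) conjectured that the $\ell_1$ SVM needs many more features. Corollary 8(iii) shows that it needs order $n^2$ under every model (M), and that this is the best distribution-free statement.

In the second line of work, constraints are sampled in a fixed dimension $p$. The sampling lemma bounds the probability that a fresh constraint is violated by $p/(n+1)$ (Gärtner and Welzl, 2001; Calafiore and Campi, 2005). This is vacuous for $p>n$, whereas Corollary 6(ii) is exact at every ratio. Clarkson (1993) and Mulmuley (1993) related the counting of bases by their violators to the upper bound theorem. Campi and Garatti (2018) use a one-variable form of (1), with polynomial test functions, to bound violation probabilities. We borrow the counting idea from these works. The new step is Lemma 4.

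The closest extremal result is that of Wagner and Welzl (2001). They proved that $n$ independent points with a common density in $\mathbb R^p$ contain the origin in their convex hull with probability at most $\Pr(\mathrm{Bin}(n-1,\frac12)\ge p)$. This is the value found by Wendel (1962) for symmetric laws. Their inequality is the endpoint $K=p+1$ of Theorem 7, since in that case
$$
\mathbb E\,\Psi_{p+1}(U,\tfrac12)=\Pr(U\le\tfrac12)+\tbinom{n-1}{p}2^{-n}=\Pr\big(\mathrm{Bin}(n-1,\tfrac12)\ge p\big).
$$
To put their setting in the form (M), use independent Gaussian linear forms as features and add vanishing noise.

Finally, the restriction to $\alpha=\gamma=0$ cannot simply be dropped. In the model of Hong et al. (2019), take all entries close to $1$, with $\alpha,\gamma>0$ and $\alpha/p+\beta<1$. Then every feature and every sample is active. On the other hand, the strict KKT conditions are stable under small changes of $\alpha$ and $\gamma$, so our bounds describe that model as these two parameters tend to zero.

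## 5. Upper Bounds for Fixed Matrices

We now remove the data model. Differences replace derivatives, and the bounds become exact counting statements.

### 5.1 Square Data Matrices

**Theorem 12.** *Let $1\le K\le n,p\le N$. Among generic $N\times N$ matrices, the number of $p\times n$ submatrices with $k_G\ge K$ is maximized by the Cauchy matrix $\bar X_{ji}=1/(2i-2j+1)$. In particular, the maximum number of bases of size $K$ is*
$$
\frac NK\binom{N+K-1}{2K-1}.
$$

### 5.2 Symmetric Games and Polytopes

Let $G$ be a skew-symmetric $N\times N$ matrix whose principal submatrices of even order are all nonsingular. Every tournament matrix qualifies, because each such Pfaffian is a sum of an odd number of terms $\pm1$. Each principal subgame then has a unique optimal strategy, and its support has odd size (compare Fisher and Ryan, 1992). A subgame is *completely mixed* if this strategy has full support.

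**Theorem 13.** *Let $K$ be odd and $K\le n\le N$. Among such matrices, the number of principal subgames of order $n$ whose optimal strategy has support size at least $K$ is maximized by*
$$
G^*_{ij}=(-1)^{i+j}\,\mathrm{sign}(i-j).
$$
*In particular, the maximum number of completely mixed principal subgames of order $K$ is the number of sequences $1\le i_1<\dots<i_K\le N$ of alternating parity.*

For $K=3$, this is the bound of Kendall and Babington Smith (1940) on cyclic triples. For fixed $n$ and $N\to\infty$, a random subgame of $G^*$ has odd support size $k$ with probability tending to $\binom nk2^{1-n}$. This is the law that Brandl (2017) derived for sign-symmetric ensembles.

By Gale's evenness condition, the last number in Theorem 13 is the number of facets of the cyclic polytope with $N$ vertices in dimension $N-K$. The theorem contains McMullen's facet bound for these parameters, as follows (see Ziegler, 1995, for the facts on polytopes).

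Take a simplicial polytope of this size with vertices in general position, and let $g_1,\dots,g_N\in\mathbb R^{K-1}$ be its Gale transform. Its facets correspond to the $K$-subsets of these vectors that have a strictly positive linear dependence. Put $G_{ij}=g_i^\top\Omega g_j$, with $\Omega$ skew-symmetric and nonsingular. On a $K$-subset, the null space of $G$ is spanned by the dependence. Every facet therefore gives a completely mixed subgame, and it still does after a small generic skew-symmetric perturbation of $G$.

## 6. Conclusions

When features and samples are both drawn independently, the two active fractions of a maximum $\ell_1$-margin classifier obey a universal trade-off, and Cauchy data are the exact worst case. The same principle gives upper bound theorems for matrix games. We leave two questions open: whether the leading term $2np/(n+2p)$ also bounds $k_P$ for every $\beta$, and what the exact form of Theorem 12 is for rectangular matrices.

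## Appendix A. Detailed Proofs

### A.1 Proof for Lemma 1

(i) Let $(w,\theta)$ be an optimal pair, with supports $S,T$ and value $\rho$. Put
$$
T'=\{i:\langle\bar x_i,w\rangle=\rho\},\qquad S'=\{j:\langle\bar x^j,\theta\rangle=\rho\}.
$$
Complementary slackness gives $T\subseteq T'$ and $S\subseteq S'$. If $|T'|>|S|$, then $(w_S,-\rho)$ is a null vector of a square submatrix of $(\bar X^\top,\mathbf 1)$. So $|T'|\le|S|$, and likewise $|S'|\le|T|$. Hence $T=T'$, $S=S'$ and $|S|=|T|$. Thus $(S,T)$ is a basis with all other variables inactive.

Any other optimal $\tilde w$ forms an optimal pair with $\theta$, so its support is again $S'$. The block is nonsingular, so $\tilde w=w$. The same argument applies to $\theta$. Finally, any basis with all other variables inactive gives an optimal pair, so there is only one such basis.

(ii) For separable data, normalize an optimal primal–dual pair of (H) to unit $\ell_1$ norms, and let $\rho>0$ be the reciprocal of the optimal value. The optimality conditions become
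$$
\langle\bar x_i,w\rangle\ge\rho,\qquad|\langle\bar x^j,\theta\rangle|\le\rho,
$$
with equality in the first on the support of $\theta$, and with $\mathrm{sign}(w_j)\langle\bar x^j,\theta\rangle=\rho$ on the support of $w$. Choose $\sigma_j=\mathrm{sign}\langle\bar x^j,\theta\rangle$ on the features for which the second inequality is tight, and repeat the argument of (i). Conversely, every triple in the statement gives a separator that satisfies these conditions. ∎

### A.2 Proof for Lemma 3

Condition on the variables that generate the first $k\times k$ block. Whether another sample $i$ is inactive depends only on $\xi_i$ and $(\eta_{ij})_{j\le k}$. Whether another feature $j$ is inactive depends only on $\omega_j$ and $(\eta_{ij})_{i\le k}$. All these events are conditionally independent. By Lemma 1 and exchangeability,
$$
\Pr(k_G=k)=\binom nk\binom pk\,\mathbb E[a^{n-k}b^{p-k};A_k]=\int D^k(a^nb^p)\,d\nu_k .
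$$
Summing over $k$ proves (1) for $\phi=a^nb^p$ with $n,p\ge1$. If $n=0$ or $p=0$, both sides of (1) vanish. The general case follows by linearity. ∎

### A.3 Proof for Lemma 4

If $H$ is a polynomial, so is $J_jH$. Differentiation gives $DJ_1H=H$ and $DJ_jH=J_{j-1}H$ for $j\ge2$. In the second formula, the boundary terms at $s=a$ and $t=b$ vanish because of the kernel. The term at $s=1-b$ vanishes because the inner interval is then empty.

The domain of integration is the triangle with vertices $(a,b)$, $(a,1-a)$ and $(1-b,b)$. It lies in the unit square. The two integrals have the same orientation, and $(a-s)(b-t)\ge0$ on the triangle. Hence $J_j$ preserves nonnegativity. Also, $J_jH=0$ on the line $a+b=1$, where the triangle is a point.

It follows that $[J_KH]=J_KH(1,1)+J_KH(0,0)$. These two triangles partition the square, and $st\le(1-s)(1-t)$ exactly when $s+t\le1$. Therefore
$$
[J_KH]=\int_0^1\!\!\int_0^1\frac{\min\{st,(1-s)(1-t)\}^{K-1}}{((K-1)!)^2}\,H(s,t)\,ds\,dt .
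$$

For a polynomial $F$, apply (1) to $\phi=F-J_KD^KF$. We have $D^k\phi=0$ for $k\ge K$, and $D^k\phi=D^kF-J_{K-k}D^KF$ for $k<K$. Rearranging gives (2). Both sides of (2) are continuous in the $C^{2K}$ norm, and polynomials are dense in that norm. So (2) holds for all smooth $F$. The last two assertions follow from the properties of $J_j$ above. ∎

### A.4 Proof for Theorem 5

Apply Lemma 4 to $F=a^nb^p$. The left side of (2) is $\Pr(k_G\ge K)$, and $D^KF\ge0$. With $u=1-s$ and $v=1-t$, the double integral becomes
$$
\int_0^1\!\!\int_0^1\Psi_K(u,v)\cdot K\tbinom nKu^{K-1}(1-u)^{n-K}\cdot K\tbinom pKv^{K-1}(1-v)^{p-K}\,du\,dv .
$$
This is $\mathbb E\Psi_K(U,V)$, which proves the inequality.

To evaluate the bound, let $\nu_k^*$ be the measure on the line $b=1-a$ with density $k(a(1-a))^{k-1}/(k!)^2$ in $a$. For $k\le\min\{n,p\}$,
$$
\int D^k(a^nb^p)\,d\nu_k^*=k\binom nk\binom pk\int_0^1a^{n-1}(1-a)^{p-1}\,da=\frac{\binom nk\binom{p-1}{k-1}}{\binom{n+p-1}p}.
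$$
These numbers sum to one by Vandermonde's identity, so $(\nu_k^*)$ satisfies (1). The equality case of Lemma 4, applied to $(\nu_k^*)$, identifies $\mathbb E\Psi_K(U,V)$ with their tail sum.

A convex combination of independent standard Cauchy variables is standard Cauchy. So for Cauchy entries, a basis of value $\rho$ has $a=\Pr(Z>\rho)$ and $b=\Pr(Z<\rho)$, where $Z$ is standard Cauchy. Thus $a+b=1$, and equality holds. ∎

### A.5 Proof for Corollary 6

The dominating law counts the white balls among $p$ drawn without replacement from $n$ white and $p-1$ black balls. Its mean is $np/(n+p-1)$, and it is symmetric in $n$ and $p$. Part (i) follows from Hoeffding's (1963) inequality for sampling without replacement.

By Lemma 1, sample $n+1$ changes the solution exactly when it belongs to the optimal basis of the enlarged problem. By exchangeability and (i), this has probability at most
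$$
\frac1{n+1}\cdot\frac{(n+1)p}{n+p}=\frac p{n+p}.
$$
The argument for features is the same. ∎

### A.6 Proof for Theorem 7

Multiply each feature by an independent uniform sign. The resulting array has the form (M). Let $A_k,a,b,\nu_k$ refer to this array.

Consider a basis of value $\rho$. If $\rho<0$, then $b\le1/2$ by symmetry. If $\rho>0$, then $2b-1$ is the probability that a fresh feature satisfies $|\langle\bar x^j,\theta\rangle|<\rho$. Each sign pattern on $k$ features has probability $2^{-k}$. Hence Lemma 1(ii) gives, for $k\le\min\{n,p\}$,
$$
\begin{aligned}
\Pr(k_H=k)&=2^k\binom nk\binom pk\,\mathbb E\big[a^{n-k}(2b-1)^{p-k};A_k\cap\{\rho>0\}\big]\\
&\ge\int_{b>1/2}D^k\big(a^n(2b-1)^p\big)\,d\nu_k .
\end{aligned}\tag{3}
$$

Put $h(b)=[2b-1]_+^p$ and $h_\tau(b)=\int h(b-t)g_\tau(t)\,dt$, where $g_\tau$ is a smooth probability density supported in $(0,\tau)$. We use two properties as $\tau\to0$.

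- For $k\le p$, the functions $h_\tau^{(k)}$ converge boundedly and pointwise on $[0,1]$ to $h^{(k)}\mathbf 1_{\{b>1/2\}}$.
- For $K\le p+1$, the functions $h_\tau^{(K)}$ are nonnegative and converge weakly to $h^{(K)}$. When $K=p+1$, this is an atom of mass $2^pp!$ at $1/2$.

Apply Lemma 4 to $F=a^nh_\tau(b)$ and let $\tau\to0$. Since $[F]=h_\tau(1)\to1$, (3) shows that $\Pr(k_H\ge K)$ is at most the limit of the double integral in (2).

Under the substitution $v=1-t$, the measure $(1-t)^{K-1}h^{(K)}(t)\,dt/(K-1)!$ becomes the law of $V/2$. Indeed, for $K\le p$ it has density
$$
2K\tbinom pK(2v)^{K-1}(1-2v)^{p-K}\qquad\text{on }[0,\tfrac12],
$$
and for $K=p+1$ it is the unit atom at $1/2$. The variable $s$ is treated as in A.4. So the limit is $\mathbb E\Psi_K(U,V/2)$.

For Cauchy entries, the signed array is again Cauchy. Then $a+b=1$, so the last sum in (2) vanishes. Moreover, $\rho>0$ exactly when $b>1/2$, so (3) is an equality. ∎

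### A.7 Proof for Corollary 8

Since $(1-u)(1-v)=uv-(u+v-1)$ and $uv\le1$, we have
$$
\Psi_K(u,v)\le e^{-(K-1)[u+v-1]_+}. \tag{4}
$$

(i) A $\mathrm{Beta}(x,y)$ variable $Z$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2/(8(x+y+1))}$ for all real $t$ (Marchal and Arbel, 2017). Here $U$ is $\mathrm{Beta}(K,n-K+1)$, $V$ is $\mathrm{Beta}(K,p-K+1)$, and $\mathbb E(U+V/2-1)=\delta<1/2$. Take $t=2(K-1)\delta\le K-1$. By (4),
$$
\mathbb E\Psi_K(U,V/2)\le\mathbb Ee^{-t(U+V/2-1)}\le\exp\Big(-t\delta+\frac{5t^2}{32K}\Big)\le e^{-(K-1)\delta^2}.
$$

(ii) In this regime $2np/(n+2p)$ is smaller than $\min\{n,p\}$ by a constant factor, so the upper bound follows from (i). For Cauchy data,
$$
\Pr(k_H\ge K)\ge\Pr(U+V/2\le1).
$$
This tends to one whenever $K\le(1-\epsilon)\,2np/(n+2p)$ with $\epsilon>0$ fixed.

(iii) We may assume $p\ge n$, since otherwise $k_H\ne n$. Generic data are then separable. Take $K=n$. The variable $n(1-U)$ is bounded in probability, and $pV/n\to1$ in probability. If $p=o(n^2)$, then $(1-U)/(UV)\to0$, so $\Psi_n(U,V/2)\to0$ in probability. If $p/n^2\to\infty$, then $nV\to0$, while $n(1-U)$ converges in law to an exponential variable. Hence $\Pr(U+V/2\le1)\to1$. ∎

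### A.8 Proof for Lemma 9

A program has at most one strictly optimal basis. Indeed, if there were two, complementary slackness would place each inside the other. As in A.2, it follows that
$$
\binom{n'}k\binom{p'}k\,\mathbb E[a^{n'-k}b^{p'-k};A_k]\le1\qquad(n',p'\ge k).
$$
Multiply by $\pi_{n'}\pi_{p'}$, where $\pi_m=\frac{k(k-1)}{m(m-1)}$, and sum over $n',p'$. The first inequality follows from
$$
\sum_{m\ge k}\pi_m=k,\qquad\sum_{m\ge k}\pi_m\binom mka^{m-k}=\sum_{m\ge k}\binom{m-2}{k-2}a^{m-k}=(1-a)^{1-k}.
$$
For the second, apply the first to $(-\bar X,-c,-d)$. The bases are unchanged and the tests for inactivity are reversed. Ties have probability zero by the density assumption, so $(a,b)$ becomes $(1-a,1-b)$. ∎

### A.9 Proof for Theorem 10

Let $M=\min\{ab,(1-a)(1-b)\}$. Lemma 9 gives $\mathbb E[M^{1-k};A_k]\le2k^2$. The probability in question is therefore
$$
\binom nk\binom pk\mathbb E[a^{n-k}b^{p-k};A_k]\le2k^2\binom nk\binom pk\sup_{a,b}a^{n-k}b^{p-k}M^{k-1}.
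$$
With $u=1-a$ and $v=1-b$, the right side equals
$$
2np\,\sup_{u,v}\ \Pr(\mathrm{Bin}(n-1,u)=k-1)\,\Pr(\mathrm{Bin}(p-1,v)=k-1)\,\Psi_k(u,v).
$$
Put $x=u+v-1\le1$. By Hoeffding's inequality, the product of the two binomial probabilities is at most
$$
\exp\Big(-2(k-1)\Big[\big(u-\tfrac{k-1}{n-1}\big)^2+\big(v-\tfrac{k-1}{p-1}\big)^2\Big]\Big)\le e^{-(k-1)(\delta-x)^2}.
$$
Now use (4) and the inequality $(\delta-x)^2+[x]_+\ge\delta^2/2$. ∎

### A.10 Proof for Theorem 11

Fix $\lambda=n\beta$. For data sets of every size, we use the objective $\sum_i[1-\langle\bar x_i,w\rangle]_++\lambda\|w\|_1$ with this same $\lambda$. The dual variables satisfy $0\le\theta_i\le1$.

*Nondegeneracy.* Take an optimal pair. Let $S$ be the support of $w$, and let $E=\{i:0<\theta_i<1\}$ and $L=\{i:\theta_i=1\}$. As in A.1, at most $|S|$ samples have margin one.

At most $|E|$ features satisfy $|\langle\bar x^j,\theta\rangle|=\lambda$. Otherwise, for some set $J$ of $|E|+1$ features and some signs $\sigma$,
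$$
\det\big(\bar X_{J,E},\ \lambda\sigma-\bar X_{J,L}\mathbf 1\big)=0.
$$
This is a nonzero polynomial in the entries, so it vanishes with probability zero. The argument of A.1 now shows that, almost surely, $|E|=|S|$, all the remaining KKT inequalities are strict, and the optimal pair is unique.

*Two inequalities.* Fix $k\ge2$ and $r\ge0$, and put $m=n-r\ge k$. Let $A$ be the event that the problem on the first $k$ features and $m$ samples has all $w_j\ne0$ and all $\theta_i>0$. On $A$, let $a$ be the conditional probability that a fresh sample has margin greater than one. Let $q$ be the conditional probability that a fresh feature has $|\langle\bar x^j,\theta\rangle|<\lambda$.

For $n'\ge m$ samples and $p$ features, the probability that the two supports have sizes $k$ and $m$ is
$$
\binom{n'}m\binom pk\,\mathbb E[a^{n'-m}q^{p-k};A]\le1. \tag{5}
$$
For $n'=n$, this is $\Pr(k_P=k,\ |\mathcal R|=r)$.

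On $A$, there are $\binom mk$ possibilities for $E$. Fix one, let $L$ be its complement among the $m$ samples, and condition on $(\xi_i)_{i\in L}$. Multiply the features by independent uniform signs $\sigma_j$. These agree with the signs of $w$ with probability $2^{-k}$. When they do, the $k$ features and the samples in $E$ form a basis of (LP), with the same value of $a$, for
$$
d_i=1,\qquad c_j=\lambda-\sigma_j\sum_{i\in L}\bar X_{ji}.
$$
This program, on the samples outside $L$, fits Lemma 9 once $\sigma_j$ and $(\eta_{ij})_{i\in L}$ are included in $\omega_j$. Since $b\le1$, we obtain
$$
\mathbb E[a^{1-k};A]\le k^2\,2^k\binom mk. \tag{6}
$$

*Combining them.* Let $h=\lceil10\log(2n^2/\varepsilon)\rceil$ and suppose that $k^2>20p(r+h)$. Since $k\le p$, we also have $k>20(r+h)$. Split the expectation in (5), for $n'=n$, at
$$
a_0=e^{1/10}(r+h)/n.
$$

We have $\binom{n+h}m/\binom nm\ge(n/(r+h))^h$. So for $a>a_0$,
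$$
\binom nma^r\le e^{-h/10}\binom{n+h}ma^{r+h}.
$$
By (5) with $n'=n+h$, this part contributes at most $e^{-h/10}$.

By (6), the part with $a\le a_0$ contributes at most
$$
\binom nr\binom pk\binom mk\,k^22^ka_0^{r+k-1}\le\frac{k^2}{a_0}\,e^{na_0}\Big(\frac{2e^2pna_0}{k^2}\Big)^k\le n^3e^{1.2(r+h)-k/5}\le n^3e^{-2.8h}.
$$
Here we used $2e^{2.1}/20<e^{-1/5}$. Each of the two contributions is at most $\varepsilon/(2n^2)$. A union bound over at most $n^2$ pairs $(k,r)$ finishes the proof. ∎

### A.11 Proof for Theorem 12

For a basis of size $k$, now let $a,b\in\{0,\dots,N-k\}$ be the *numbers* of inactive samples and features. Let $\Delta$ be the product of the forward differences in $a$ and in $b$.

By Lemma 1, the basis is optimal in exactly $\binom a{n-k}\binom b{p-k}=\Delta^kF(a,b)$ submatrices of size $p\times n$, where $F(a,b)=\binom an\binom bp$. Each nonempty submatrix is counted once. Products of binomial coefficients span all functions on $\{0,\dots,N\}^2$. As in A.2, every such function $\phi$ therefore satisfies
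$$
\sum_{\text{bases}}\Delta^k\phi(a,b)=\phi(N,N)-\phi(N,0)-\phi(0,N)+\phi(0,0). \tag{7}
$$

Put $\psi_K=\Delta^KF\ge0$. For $k=K-1,\dots,0$, define $\psi_k$ on $\{0,\dots,N-k\}^2$ by
$$
\psi_k(a,b)=\sum_{\substack{s<a,\ t<b\\ s+t\ge N-k-1}}\psi_{k+1}(s,t)+\sum_{\substack{s\ge a,\ t\ge b\\ s+t<N-k-1}}\psi_{k+1}(s,t),
$$
where $(s,t)$ ranges over the domain of $\psi_{k+1}$. Then $\psi_k\ge0$ and $\Delta\psi_k=\psi_{k+1}$. Both sums are empty when $a+b=N-k$.

Apply (7) to $\psi_0$. The bases with $k\ge K$ contribute the number that we want to bound, and the other bases contribute nonnegative terms. The right side does not depend on the matrix. So any generic matrix whose bases all satisfy $a+b=N-k$ is a maximizer.

Let $\bar X_{ji}=1/(x_i-y_j)$ with $x_i=2i$ and $y_j=2j-1$. This matrix is generic, because a nonzero function $c+\sum_{j\in S}w_j/(x-y_j)$ has at most $|S|$ zeros, and the same holds with $x$ and $y$ exchanged.

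For a basis, the function $\sum_{j\in S}w_j/(x-y_j)$ decreases between its poles. It takes the value $\rho\ne0$ once between any two consecutive poles and once outside them. Hence the points of $S$ and $T$ interlace. Put
$$
Q(z)=\frac{\prod_{i\in T}(z-x_i)}{\prod_{j\in S}(z-y_j)}.
$$
Comparing zeros, poles and values at infinity gives
$$
\sum_{j\in S}\frac{w_j}{x-y_j}-\rho=-\rho\,Q(x),\qquad\sum_{i\in T}\frac{\theta_i}{x_i-y}-\rho=-\frac\rho{Q(y)}.
$$
So a sample is inactive where $\rho Q<0$, and a feature is inactive where $\rho Q>0$.

The $2k$ points of the basis cut the circle $\mathbb R\cup\{\infty\}$ into arcs on which $Q$ has constant sign. Each arc has one endpoint of each type, and the $2N$ points alternate around the circle. Each arc therefore contains equally many samples and features, and exactly half of its points are inactive. This gives $a+b=N-k$.

Conversely, if $S$ and $T$ interlace, the residues of $Q$ have a common sign, and so do those of $1/Q$. Normalizing them gives $w$ and $\theta$. The two values agree, since both equal $w^\top\bar X\theta$. So the bases of size $K$ correspond to the increasing sequences of length $2K$ in $\{1,\dots,2N\}$ with alternating parity. Their number is
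$$
\binom{N+K}{2K}+\binom{N+K-1}{2K}=\frac NK\binom{N+K-1}{2K-1}.\qquad∎
$$

### A.12 Proof for Theorem 13

Call $B$ a basis if $G_{B,B}z=0$ for a strictly positive probability vector $z$ on $B$. Then $k=|B|$ is odd. The vector $z$ is unique, because $G_{B,B}$ has rank $k-1$. For $j\notin B$ we have $(Gz)_j\ne0$, since otherwise the principal submatrix on $B\cup\{j\}$ would be singular. Call $j$ inactive if $(Gz)_j<0$, and let $a$ be the number of inactive indices.

A strategy is optimal in a subgame exactly when $Gz\le0$ on that subgame. Its support is then a basis with all other indices of the subgame inactive. Complementary slackness shows that two optimal strategies have the same support, so they coincide. As in A.11, with $\Delta$ now the forward difference in one variable,
$$
\sum_{\text{bases}}\Delta^k\phi(a)=\phi(N)-\phi(0)
$$
for every function $\phi$ on $\{0,\dots,N\}$.

Put $\psi_K=\Delta^K\binom an\ge0$. For $k=K-2,K-4,\dots,1$, let $\psi_k$ be the sequence on $\{0,\dots,N-k\}$ with $\Delta^2\psi_k=\psi_{k+2}$ that vanishes at $c_k=\lfloor(N-k)/2\rfloor$ and at $c_k+1$. A convex sequence with two consecutive zeros is nonnegative, so by induction all $\psi_k\ge0$.

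Apply the identity to a function with $\Delta\phi=\psi_1$. The number to be bounded is at most $\phi(N)-\phi(0)$, with equality if every basis has $a\in\{c_k,c_k+1\}$.

For $G^*$ and a set $B=\{i_1<\dots<i_k\}$ of odd size, put $z_{i_t}=(-1)^{t+i_t}$. Then
$$
(G^*z)_j=(-1)^j\sum_{t=1}^k(-1)^t\,\mathrm{sign}(j-i_t).
$$
This is zero for $j\in B$. Hence $B$ is a basis exactly when the entries of $z$ have one sign, that is, when the parities of the $i_t$ alternate.

For $j\notin B$, the expression equals $(-1)^{j-s}$, where $s$ is the number of elements of $B$ below $j$. Since $j-s$ is the rank of $j$ in the complement of $B$, these signs alternate. Thus $a\in\{c_k,c_k+1\}$, and $G^*$ is a maximizer. ∎
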